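# SMOOTHING SCHEMES FOR MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS AS THE PARAMETER VANISHES: BRANCHES, LIMIT POINTS AND GENERICITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study smoothing schemes for mathematical programs with complementarity constraints (MPCC) in which the products are summed over blocks, including the scheme $r(x)^Ts(x)=\tau$. For $C^2$ data, near a nondegenerate critical point at which certain ratios of multipliers are distinct, we list all branches of critical points, compute their indices and decide which are stationary. For $C^3$ data and fewer blocks than variables, we obtain an open and dense class of problems that are regular in the sense of Jongen, Jonker and Twilt and whose singularities do not accumulate at $\tau=0$ in any bounded region. We show that properness of stationary sequences is not generic, which answers a question of Bouza and Quintana. Finally, for $C^2$ data and under MPCC-MFCQ, every isolated C-stationary point of nonzero degree is a limit of stationary points of the schemes.

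**KEYWORDS:** complementarity constraints, smoothing scheme, C-stationarity, genericity, index.

**MSC:** 90C30, 90C31, 90C33.

**RESUMEN**

Se estudian esquemas de suavización por bloques para problemas con restricciones de complementariedad. Cerca de un punto crítico no degenerado con ciertos cocientes de multiplicadores distintos, se describen todas las ramas de puntos críticos. Para datos $C^3$ genéricos y menos bloques que variables, las singularidades no se acumulan en $\tau=0$ en regiones acotadas. La condición de sucesión propia no es genérica. Para datos $C^2$ y bajo MPCC-MFCQ, todo punto C-estacionario aislado de grado no nulo es límite de puntos estacionarios de los esquemas.

**PALABRAS CLAVE:** restricciones de complementariedad, suavización, C-estacionariedad, genericidad, índice.

## 1. INTRODUCTION

A mathematical program with complementarity constraints has the form

$$(\mathcal P):\quad \min f(x)\quad s.t.\quad x\in\mathcal M=\left\{x\in\mathbb R^n\ \middle|\ \begin{array}{ll} g_j(x)\le0,& j=1,\dots,q,\\ r_i(x),s_i(x)\ge0,\ r_i(x)s_i(x)=0,& i=1,\dots,m\end{array}\right\}.\tag{1.1}$$

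Such programs arise, for example, from bilevel optimization [6]. A smoothing scheme replaces (1.1) by nonlinear programs depending on $\tau>0$ and lets $\tau\to0$. Given a partition $\mathcal J=\{J_1,\dots,J_p\}$ of $\{1,\dots,m\}$ into nonempty blocks, we consider

$$(\mathcal P^{\mathcal J}_\tau):\quad \min f(x)\quad s.t.\quad g(x)\le0,\quad r(x),s(x)\ge0,\quad \phi_l(x):=\sum_{i\in J_l}r_i(x)s_i(x)=\tau,\quad l=1,\dots,p.\tag{1.2}$$

A single block gives the scheme $\mathcal P_\tau$, with constraint $r^Ts=\tau$. Blocks of size one give the scheme $\mathcal Q_\tau$, with constraints $r_is_i=\tau$.

Bouza and Quintana [3] obtained two main results for $\mathcal P_\tau$.

- Limits of stationary points are C-stationary under MPCC-LICQ. They are S-stationary under MPCC-MFCQ if the sequence is *proper*, that is, if the multiplier of $r^Ts=\tau$ is nonpositive infinitely often [3, Theorem 3.1].
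- For generic data, all generalized critical points with $\tau\in(0,1]$ belong to the five types of Jongen, Jonker and Twilt (JJT) [3, Theorem 4.2].

The first result does not say which points are actually reached, and the genericity of properness is left open there. The second says nothing at $\tau=0$, so it allows infinitely many singularities on the way to the limit (Example 5.3).

For $\mathcal Q_\tau$ more is known. Genericity on $(0,1]$ is treated in [2], and convergence of minimizers with rate $O(\sqrt\tau)$ in [5]. The closest work to ours is that of Lämmel and Shikhman [12]. They show that a nondegenerate C-stationary point is approximated by a unique stationary point of the same index, both for $\mathcal Q_\tau$ and, under an extra generic condition, for the regularization of Scholtes [17]. Their paper [13] treats a disjunctive regularization. Convergence of related methods under weaker constraint qualifications is studied in [1, 8, 15]. The stability of critical points for several schemes, including $\mathcal P_\tau$, is the subject of [4]. We know [4] only through its description in [3], and claim no priority for the existence or rate of an individual branch.

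We strengthen both results of [3], for all partitions.

1. Theorem 3.1 describes all critical points of (1.2) near a nondegenerate critical point of $\mathcal P$ whose multiplier ratios are distinct within each block. Unlike in [12], uniqueness can fail stably: $\mathcal P_\tau$ may have $2^m-1$ stationary branches with the same limit. Theorem 3.2 shows that the hypotheses are necessary for stable nondegeneracy when no block is entirely biactive.
2. Theorem 4.2 extends generic regularity to $\tau=0$, for $C^3$ data and $p<n$. On an open and dense set of problems, each bounded region contains only finitely many singularities. The set called open in [3, Theorem 4.2] need not be open (Example 5.4), but it contains ours.
3. Corollary 3.2 characterizes properness in the generic case. Neither properness nor its failure is generic.
4. Theorem 4.3 is a converse of [3, Theorem 3.1] for $C^2$ data, without nondegeneracy. Under MPCC-MFCQ, every isolated C-stationary point of nonzero degree is a limit point.

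Section 2 collects the preliminaries. Section 3 contains the local analysis and Section 4 the generic one. Examples and conclusions follow.

We write $D=(f,g,r,s)$ for the data and $B_\epsilon(x)$ for an open ball. Subscripts on $F$ denote partial derivatives. The index of a quadratic form is its number of negative eigenvalues.

## 2. PRELIMINARIES

### 2.1. MPCC problems

Fix $\bar x\in\mathcal M$. With all functions evaluated at $\bar x$, put

$$I_g=\{j\mid g_j=0\},\quad I_r=\{i\mid r_i=0<s_i\},\quad I_s=\{i\mid s_i=0<r_i\},\quad I_{rs}=\{i\mid r_i=s_i=0\},$$

and $I_1=I_r\cup I_s$. Indices in $I_{rs}$ are called biactive. The Lagrangian is

$$L=f+\sum_{j\in I_g}\mu_jg_j-\sum_{i\in I_r\cup I_{rs}}\rho_ir_i-\sum_{i\in I_s\cup I_{rs}}\sigma_is_i.\tag{2.1}$$

MPCC-LICQ means that the gradients at $\bar x$ of the constraints in (2.1) are linearly independent. MPCC-MFCQ means that $\nabla(L-f)(\bar x)=0$ and $\mu\ge0$ imply $(\mu,\rho,\sigma)=0$. Both conditions persist at nearby feasible points. Let $T$ be the orthogonal complement of these gradients.

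**Definition 2.1.** *The point $\bar x$ is a generalized critical (g.c.) point of $\mathcal P$ if $\nabla L(\bar x)=0$ for some multipliers. It is C-stationary if they can be chosen with $\mu\ge0$ and $\rho_i\sigma_i\ge0$ on $I_{rs}$. It is S-stationary if they can be chosen with $\mu\ge0$ and $\rho_i,\sigma_i\ge0$ on $I_{rs}$.*

*A g.c. point is nondegenerate if MPCC-LICQ holds, $\mu_j\ne0$ on $I_g$, $\rho_i\sigma_i\neq0$ on $I_{rs}$, and $\nabla^2L(\bar x)|_T$ is nonsingular.*

At a nondegenerate g.c. point let

$$I^+=\{i\in I_{rs}\mid\rho_i,\sigma_i>0\},\qquad I^-=\{i\in I_{rs}\mid\rho_i,\sigma_i<0\},$$

and let $QI$ be the index of $\nabla^2L(\bar x)|_T$. The C-index of a nondegenerate C-stationary point is $CI=QI+|I^-|$, see [10, 14].

At a g.c. point satisfying MPCC-LICQ we also use the *ratios*

$$\kappa_i=\rho_i/s_i(\bar x),\ \ i\in I_r,\qquad\kappa_i=\sigma_i/r_i(\bar x),\ \ i\in I_s.$$

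**Definition 2.2.** *A point $\bar x\in\mathcal M$ is $\mathcal J$-regular if MPCC-LICQ holds and one of the following is true:*

- *$\bar x$ is not a g.c. point;*
- *$\bar x$ is a nondegenerate g.c. point and, in each block $J_l$, the ratios $\kappa_i$, $i\in J_l\cap I_1$, are pairwise distinct.*

*It is fully regular if this holds for the partition with one block. The data are fully regular if every feasible point is.*

Full regularity implies $\mathcal J$-regularity for all $\mathcal J$. For $\mathcal Q_\tau$ the condition on the ratios is void.

### 2.2. Parametric optimization

A feasible point of a nonlinear program is a g.c. point if the gradients of the objective and of the active constraints are linearly dependent. It is stationary if the Karush–Kuhn–Tucker conditions hold.

A g.c. point is of Type 1 if LICQ holds, the multipliers of the active inequalities are nonzero, and the Hessian of the Lagrangian is nonsingular on the tangent space. Its *index* is the index of that restricted Hessian.

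For programs depending on a real parameter, four further types are defined in [9]. At Type 2 the multiplier of an active inequality vanishes. At Type 3 the restricted Hessian is singular and the g.c. set is a curve with a quadratic turning point. At Types 4 and 5, LICQ fails. The types are unaffected by inactive constraints and by separate smooth changes of coordinates in $x$ and in $\tau$. We use the following results, see also [3, Theorem 2.2].

**Theorem 2.1.** *Consider one-parametric programs with $C^3$ data on $\mathbb R^n\times\mathbb R$ and fewer than $n$ equality constraints.*

*(a) ([9]) The programs all of whose g.c. points are of Types 1–5 form an open set in the strong $C^3$ topology. Every point of Types 1–5 has a neighborhood in which all other g.c. points are of Type 1.*

*(b) ([16]) Add $x^TAx+b^Tx$, with $A$ symmetric, to the objective of a given program, and an affine function of $x$ to each constraint. For almost all coefficients, all g.c. points of the resulting program are of Types 1–5.*

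Recall also that $C^3$ with the strong topology is a Baire space [7, Chapter 2].

## 3. LIMIT POINTS AND BRANCHES OF THE SCHEMES

We denote by $\delta_l$ the multiplier of $\phi_l=\tau$. It enters the Lagrangian as $+\delta_l(\phi_l-\tau)$.

We first need a version of [3, Theorems 3.1 and 3.3] that allows the data to vary and requires only MPCC-MFCQ. Its proof, given in Appendix A, adapts the normalization argument of [8].

**Proposition 3.1.** *Let MPCC-MFCQ hold at $\bar x\in\mathcal M$. Let $D^k\to D$ in $C^1$ near $\bar x$, let $\tau_k\downarrow0$, and let $x^k\to\bar x$ be feasible for $\mathcal P^{\mathcal J}_{\tau_k}$ with data $D^k$. Then MFCQ holds at $x^k$ for large $k$.*

*If the $x^k$ are stationary, then $\bar x$ is C-stationary. If in addition all $\delta^k_l$ are bounded above along a subsequence, then $\bar x$ is S-stationary.*

### 3.1. Case of a general partition

The *support* of a feasible point $x$ of (1.2) is $S=\{i\mid r_i(x)s_i(x)>0\}$. We write $S_l=S\cap J_l$.

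**Definition 3.1.** *Let $\bar x$ be a nondegenerate g.c. point of $\mathcal P$. A set $S\subseteq\{1,\dots,m\}$ is admissible if each $S_l$ is a one-element subset of $I_1$, a nonempty subset of $I^-$, or a nonempty subset of $I^+$. In these three cases we put $\nu(S_l)=0$, $|S_l|$ and $|S_l|-1$, respectively.*

Our main local result is the following.

**Theorem 3.1.** *Let $D\in C^2$ and let $\bar x\in\mathcal M$ be $\mathcal J$-regular. For every sufficiently small open ball $U$ centered at $\bar x$ there is $\tau_0>0$ such that the following hold for $0<\tau\le\tau_0$.*

*(a) No point of $U\setminus\{\bar x\}$ is a g.c. point of $\mathcal P$. If $\bar x$ is not one either, then $\mathcal P^{\mathcal J}_\tau$ has no g.c. point in $U$.*

*(b) Let $\bar x$ be a g.c. point. For each admissible $S$, the program $\mathcal P^{\mathcal J}_\tau$ has exactly one g.c. point $x_S(\tau)\in U$ with support $S$, and it has no other g.c. points in $U$. Their number is*

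$$\prod_{l=1}^p\left(|J_l\cap I_1|+2^{|J_l\cap I^+|}+2^{|J_l\cap I^-|}-2\right).$$

*The point $x_S(\tau)$ is of Type 1 and has index $QI+\sum_l\nu(S_l)$. It is a $C^1$ function of $\sqrt\tau\in[0,\sqrt{\tau_0}]$ with $x_S(0)=\bar x$. The distance $\|x_S(\tau)-\bar x\|$ has exact order $\tau$ if $S\subseteq I_1$, and exact order $\sqrt\tau$ otherwise.*

*(c) The point $x_S(\tau)$ is stationary if and only if $\bar x$ is C-stationary and each block satisfies one of the following:*

- *(i) $S_l=J_l\cap I^-\ne\emptyset$;*
- *(ii) $J_l\cap I^-=\emptyset$ and $S_l=\{i\}$, where $i$ minimizes $\kappa_i$ over $J_l\cap I_1\neq\emptyset$;*
- *(iii) $J_l\subseteq I^+$, with $S_l$ any nonempty subset of $J_l$.*

*(d) Let $\tilde D$ be sufficiently $C^2$-close to $D$ on a fixed neighborhood of $\overline U$. Then all feasible points in $U$ of the perturbed MPCC are $\mathcal J$-regular, and all g.c. points in $U\times(0,\tau_0]$ of the perturbed scheme are of Type 1.*

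**Proof:** *Step 1: normal coordinates.* As in [5, 10], we use the active constraints as coordinates. Here we also absorb the positive factors of the non-biactive pairs. Put

$$u_i=r_is_i\ \ (i\in I_1),\qquad a_i=r_i,\ \ b_i=s_i\ \ (i\in I_{rs}),\qquad v_j=-g_j\ \ (j\in I_g),\qquad w=Z^T(x-\bar x),$$

where the columns of $Z$ are an orthonormal basis of $T$. Write $y=(u,a,b,v)$ and $z=(y,w)=\Phi(x)$. We have $\nabla u_i(\bar x)=s_i(\bar x)\nabla r_i(\bar x)$ for $i\in I_r$, and symmetrically for $i\in I_s$. So MPCC-LICQ makes $\Phi$ a local $C^2$ diffeomorphism.

For data $\tilde D$ close to $D$, the same formulas, with the same index sets and the same $Z$, define a diffeomorphism $\tilde\Phi$ on a fixed ball around $\bar x$. The function $\tilde F=\tilde f\circ\tilde\Phi^{-1}$ is defined on a fixed compact neighborhood of $0$. It tends to $F=f\circ\Phi^{-1}$ in $C^2$ as $\tilde D\to D$. Locally the scheme becomes

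$$\min\tilde F(z)\quad s.t.\quad y\ge0,\qquad\sum_{i\in J_l\cap I_1}u_i+\sum_{i\in J_l\cap I_{rs}}a_ib_i=\tau,\quad l=1,\dots,p.\tag{3.1}$$

We have changed coordinates, dropped inactive constraints and multiplied some inequalities by positive functions. These operations preserve g.c. points, Type 1, the index, the multipliers $\delta_l$ and the signs of the other multipliers.

The point $\bar x$ is a g.c. point of $\mathcal P$ exactly when $F_w(0)=0$. In that case

$$F_{u_i}(0)=\kappa_i,\quad F_{a_i}(0)=\rho_i,\quad F_{b_i}(0)=\sigma_i,\quad F_{v_j}(0)=\mu_j,\quad F_{ww}(0)=Z^T\nabla^2L(\bar x)Z.\tag{3.2}$$

The equations in (3.1) involve disjoint groups of variables. Since $\tau>0$, each has a nonzero derivative with respect to some positive coordinate of $y$. Hence LICQ holds at all feasible points of (3.1).

For $i\in J_l$, the derivatives of $\tilde F+\sum_l\delta_l(\phi_l-\tau)$ with respect to $v_j,u_i,a_i,b_i$ are

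$$\tilde F_{v_j},\qquad\tilde F_{u_i}+\delta_l,\qquad\tilde F_{a_i}+\delta_lb_i,\qquad\tilde F_{b_i}+\delta_la_i.\tag{3.3}$$

A feasible $z$ is a g.c. point if and only if $\tilde F_w(z)=0$ and, for some $\delta$, the expression in (3.3) vanishes for each positive coordinate of $y$. For the zero coordinates, (3.3) gives the multipliers.

If $F_w(0)\ne0$, then $\tilde F_w\ne0$ near $0$. In that case neither the scheme nor the MPCC has g.c. points there, MPCC-LICQ persists, and the theorem follows. From now on let $F_w(0)=0$.

*Step 2: supports and multipliers.* Take any sequence of g.c. points of (3.1) with $(z,\tau,\tilde F)\to(0,0,F)$. Passing to a subsequence, we may assume that the support $S$ is constant. The assertions of Steps 2 and 3 hold for all late terms. As the sequence is arbitrary, they hold on a neighborhood of $(0,0,F)$.

Since $\mu_j\ne0$, we have $v=0$. Let $i\in J_l\cap I_{rs}$. If $a_i>0$, then $\delta_lb_i=-\tilde F_{a_i}\to-\rho_i\ne0$, so $b_i>0$ and $|\delta_l|\to\infty$. The same holds with $a_i$ and $b_i$ interchanged. Thus either $a_i=b_i=0$, or $i\in S$ and

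$$a_i=-\tilde F_{b_i}/\delta_l,\qquad b_i=-\tilde F_{a_i}/\delta_l.\tag{3.4}$$

In the second case, both $\rho_i$ and $\sigma_i$ have the sign of $-\delta_l$.

If $u_i>0$ for some $i\in J_l\cap I_1$, then $\delta_l=-\tilde F_{u_i}\to-\kappa_i$. This excludes biactive indices from $S_l$. It also excludes a second index of $I_1$, because the ratios in $J_l$ are distinct. Finally, $S_l\neq\emptyset$ because $\tau>0$. So $S$ is admissible.

If $S_l\subseteq I_{rs}$, inserting (3.4) into (3.1) gives

$$|\delta_l|=W_l/\sqrt\tau,\qquad W_l:=\Big(\sum_{i\in S_l}\tilde F_{a_i}\tilde F_{b_i}\Big)^{1/2}\ \to\ \overline W_l:=\Big(\sum_{i\in S_l}\rho_i\sigma_i\Big)^{1/2}>0.\tag{3.5}$$

The multipliers of the active inequalities have the following limits:

- for $v_j\ge0$, the limit is $\mu_j$;
- for $a_i\ge0$ and $b_i\ge0$ with $i\notin S$, the limits are $\rho_i$ and $\sigma_i$;
- for $u_j\ge0$ with $j\in J_l\setminus S$, the limit is $\kappa_j-\kappa_i$ if $S_l=\{i\}\subseteq I_1$, it is $+\infty$ if $S_l\subseteq I^-$, and it is $-\infty$ if $S_l\subseteq I^+$.

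None of these limits is zero, so strict complementarity holds.

The multipliers are all positive exactly when the following conditions hold: all $\mu_j$ are positive; every biactive index outside $S$ is in $I^+$; each $S_l=\{i\}\subseteq I_1$ minimizes the ratio in its block; and $S_l\subseteq I^+$ occurs only in blocks disjoint from $I_1$. Since $S$ is admissible, this is the criterion in (c).

*Step 3: the index.* A tangent vector has a free component $\omega$ in the $w$ directions and components $\xi=(\alpha_i,\beta_i)$ in the directions $(a_i,b_i)$, $i\in S\cap I_{rs}$. Its other components vanish. By (3.4), the only restrictions are

$$\sum_{i\in S_l}\big(\tilde F_{a_i}\alpha_i+\tilde F_{b_i}\beta_i\big)=0\qquad\text{for each }l\text{ with }S_l\subseteq I_{rs}.\tag{3.6}$$

On such vectors the Hessian of the Lagrangian is $\nabla^2\tilde F+\sum_l\delta_lQ_l$. The sum runs over the blocks in (3.6), and $Q_l(\xi)=2\sum_{i\in S_l}\alpha_i\beta_i$.

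Substitute $\tau^{1/4}\xi$ for $\xi$. This preserves (3.6) and the inertia. By (3.5), the resulting forms converge to

$$\omega^TF_{ww}(0)\,\omega+\sum_l\operatorname{sign}(\delta_l)\,\overline W_l\,Q_l(\xi),\tag{3.7}$$

and the hyperplanes (3.6) converge to $\sum_{i\in S_l}(\rho_i\alpha_i+\sigma_i\beta_i)=0$.

The form $Q_l$ has $|S_l|$ positive and $|S_l|$ negative eigenvalues. The limit hyperplane is the $Q_l$-orthogonal complement of the vector $(\sigma_i,\rho_i)_{i\in S_l}$, at which $Q_l=2\overline W_l^2>0$. On this hyperplane, therefore, $Q_l$ is nonsingular, with $|S_l|-1$ positive and $|S_l|$ negative eigenvalues.

We have $\delta_l>0$ for $S_l\subseteq I^-$ and $\delta_l<0$ for $S_l\subseteq I^+$. So (3.7) is nonsingular on the limit subspace and has index $QI+\sum_l\nu(S_l)$. The same is true for late terms of the sequence. This proves the assertions on type and index in (b) and (d).

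*Step 4: existence and uniqueness.* Take $\tilde F=F$, an admissible $S$ and $\theta=\sqrt\tau$. Consider the system

$$\begin{aligned}&u_i=\theta^2\quad(i\in S\cap I_1),\qquad a_i=\theta\,\frac{|F_{b_i}(z)|}{W_l(z)},\quad b_i=\theta\,\frac{|F_{a_i}(z)|}{W_l(z)}\quad(i\in S_l\cap I_{rs}),\\&\text{all other coordinates of }y\text{ vanish},\qquad F_w(z)=0.\end{aligned}\tag{3.8}$$

By Step 2, every g.c. point near $0$ with support $S$ solves (3.8). Conversely, a solution near $0$ with $\theta>0$ is feasible and has support $S$. It is a g.c. point, with $\delta_l=-F_{u_i}$ if $S_l=\{i\}\subseteq I_1$, and with $\delta_l=\mp W_l/\theta$ if $S_l\subseteq I^\pm$.

The system is $C^1$ near $(z,\theta)=(0,0)$. Its Jacobian with respect to $z$ at that point is

$$\begin{pmatrix}I&0\\F_{wy}(0)&F_{ww}(0)\end{pmatrix},$$

which is nonsingular. The implicit function theorem gives a locally unique solution that is $C^1$ in $\theta$.

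If $S\subseteq I_1$, the system is $C^1$ in $\tau$ and some $u_i$ equals $\tau$. Otherwise, some $a_i/\theta$ has a positive limit. This gives the two rates and completes the proof of (b) and (c).

*Step 5: the MPCC near $\bar x$.* The feasible set of the perturbed MPCC is locally given by $y\ge0$, $u=0$ and $a_ib_i=0$. Its active constraints are coordinates, up to positive factors, so MPCC-LICQ holds.

At a g.c. point, $\tilde F_w$ vanishes, and so does the derivative of $\tilde F$ with respect to each positive coordinate of $y$. By (3.2) and nondegeneracy, this forces $y=0$. Such a point has the same index sets as $\bar x$. Its multipliers, ratios and restricted Hessian are close to those in (3.2), so it is $\mathcal J$-regular. For $\tilde F=F$, the equation $F_w(0,w)=0$ has the isolated solution $w=0$. This proves (a) and the rest of (d). □

At a $\mathcal J$-regular C-stationary point, part (c) gives $\prod_{J_l\subseteq I^+}(2^{|J_l|}-1)\ge1$ stationary branches. Their indices are $CI+\sum_{J_l\subseteq I^+}(|S_l|-1)$. Since $\sum_{k=1}^N\binom Nk(-1)^{k-1}=1$, it follows that

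$$\sum_{S:\ x_S(\tau)\text{ stationary}}(-1)^{\operatorname{index}x_S(\tau)}=(-1)^{CI}.\tag{3.9}$$

**Corollary 3.1.** *Let $D\in C^2$, let $C\subset\mathbb R^n$ be compact, and let all points of $C\cap\mathcal M$ be $\mathcal J$-regular. Then $C$ contains finitely many g.c. points of $\mathcal P$. There is $\tau_C>0$ such that every g.c. point of the scheme in $C\times(0,\tau_C]$ lies on one of their branches.*

*For all data sufficiently $C^2$-close to $D$ near $C$, the feasible points of the MPCC in $C$ are $\mathcal J$-regular, and the g.c. points of the scheme in $C\times(0,\tau_C]$ are of Type 1.*

**Proof:** Cover $C\cap\mathcal M$ by finitely many balls from Theorem 3.1. The rest of $C$ is compact and disjoint from $\mathcal M$. Hence it contains no feasible point for small $\tau\ge0$ and nearby data. □

The next result shows that $\mathcal J$-regularity is exactly the condition needed, provided no block is entirely biactive.

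**Theorem 3.2.** *Let $D\in C^2$ and $\bar x\in\mathcal M$, and suppose that every block meets $I_1$. The following are equivalent:*

*(a) The point $\bar x$ is $\mathcal J$-regular.*

*(b) There are a neighborhood $U$ of $\bar x$ and $\tau_0>0$ such that, for all data sufficiently $C^2$-close to $D$ near $\overline U$, all g.c. points of the scheme in $U\times(0,\tau_0]$ are of Type 1.*

**Proof:** Theorem 3.1(d) shows that (a) implies (b).

Suppose that (a) fails. Choose $i_l\in J_l\cap I_1$ for each $l$. If $\bar x$ is a g.c. point satisfying MPCC-LICQ and two ratios in $J_l$ coincide, let $i_l$ be one of those two indices. By symmetry, assume $i_l\in I_r$.

For $\epsilon>0$, replace each $r_{i_l}$ by $r_{i_l}+\epsilon\chi/s_{i_l}$. Here $\chi$ is a cutoff function equal to $1$ near $\bar x$ and supported where all $s_{i_l}$ are positive. These data tend to $D$ as $\epsilon\to0$.

Near $\bar x$, each $\phi_l$ has increased by $\epsilon$. So the new program with $\tau=\epsilon$ has the equations $\phi_l=0$, in terms of the original data. It also has the original inequalities, except those with the functions $r_{i_l}$, which have become inactive.

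The vector $\nabla\phi_l(\bar x)$ equals $s_{i_l}(\bar x)\nabla r_{i_l}(\bar x)$ plus a combination of the other active gradients. Thus LICQ for this program is equivalent to MPCC-LICQ. If it fails, $\bar x$ is a g.c. point that is not of Type 1.

If it holds, then $\bar x$ is a g.c. point of $\mathcal P$, because (a) fails. In the coordinates of Step 1, it is a g.c. point of the new program with $\delta_l=-\kappa_{i_l}$. The multipliers of the active inequalities are $\mu_j$, the biactive $\rho_i,\sigma_i$, and $\kappa_i-\kappa_{i_l}$ for $i\in(J_l\cap I_1)\setminus\{i_l\}$. The restricted Hessian is $F_{ww}(0)$. Since (a) fails, one of these multipliers vanishes or this matrix is singular.

In both cases $(\bar x,\epsilon)$ is a g.c. point not of Type 1, for every $\epsilon>0$. So (b) fails. □

### 3.2. Cases $\mathcal P_\tau$ and $\mathcal Q_\tau$

For $\mathcal Q_\tau$, Theorem 3.1(c) gives a single stationary branch, of index $CI$, as in [12]. For $\mathcal P_\tau$ there are three possibilities.

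**Corollary 3.2.** *Let $D\in C^2$ and let $\bar x$ be a fully regular C-stationary point. For small $\tau$, the stationary points of $\mathcal P_\tau$ near $\bar x$, with multiplier $\delta$, are as follows.*

| *Case* | *Number* | *Index* | *Distance to $\bar x$* | *Limit of $\delta$* |
|---|---|---|---|---|
| $I^-\ne\emptyset$ | $1$ | $CI$ | order $\sqrt\tau$ | $+\infty$ |
| $I^-=\emptyset$, $I_1\neq\emptyset$ | $1$ | $CI$ | order $\tau$ | $-\min_i\kappa_i$ |
| $I^+=\{1,\dots,m\}$ | $2^m-1$ | $CI+k-1$ for $\binom mk$ of them, $1\le k\le m$ | order $\sqrt\tau$ | $-\infty$ |

*Suppose also that no $\kappa_i$ vanishes. Then a sequence of stationary points of $\mathcal P_{\tau_k}$, $\tau_k\downarrow0$, converging to $\bar x$ is proper if and only if all multipliers $\rho_i,\sigma_i$ in (2.1) are positive.*

**Proof:** Apply Theorem 3.1 with $p=1$. The limits of $\delta$ were found in Step 2, and their signs give the last assertion. □

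Under these hypotheses, properness means that $\bar x$ is already stationary for the program obtained by deleting the equations $r_is_i=0$.

## 4. GENERIC PROPERTIES OF THE SCHEMES

We first show that the hypotheses of Section 3 hold for almost all perturbations. Apart from the condition on the ratios, this is the classical argument, compare [18, 12].

**Theorem 4.1.** *Let $D\in C^2$.*

*(a) Suppose that MPCC-LICQ holds on $\mathcal M$. For almost all $c\in\mathbb R^n$, the data $(f+c^Tx,g,r,s)$ are fully regular and no ratio vanishes at a g.c. point.*

*(b) For almost all linear perturbations of $f$ together with affine perturbations of $(g,r,s)$, the perturbed data are fully regular.*

**Proof:** (a) Fix the index sets $I_g,I_r,I_s,I_{rs}$. The feasible points with these index sets form a $C^2$ manifold $N$. Its codimension $e$ is the number of multipliers $\lambda=(\mu,\rho,\sigma)$. The map

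$$\Psi:N\times\mathbb R^e\to\mathbb R^n,\qquad\Psi(x,\lambda)=-\nabla_xL(x,\lambda),$$

is $C^1$ between manifolds of dimension $n$. A point $x\in N$ is a g.c. point for $f+c^Tx$, with multipliers $\lambda$, exactly when $\Psi(x,\lambda)=c$.

The derivative of $\Psi$ is onto exactly when $\nabla^2L|_T$ is nonsingular. By Sard's theorem, the critical values form a null set. Each of the conditions "a given multiplier is zero" and "two given ratios are equal" defines a $C^1$ hypersurface in $N\times\mathbb R^e$, whose image is also null. There are finitely many index sets, so (a) follows.

(b) Take $e$ of the functions $g_j,r_i,s_i$ and write their perturbations as $h_k+c_k^Tx+d_k$, $k=1,\dots,e$. Suppose that they vanish at $x$ and that their gradients satisfy a linear relation with coefficients $\lambda_k$. After renumbering and scaling, $\lambda_1=1$.

Then $c_1,d_1,\dots,d_e$ are $C^1$ functions of $(x,\lambda_2,\dots,\lambda_e,c_2,\dots,c_e)$. These are $ne+e-1$ variables, whereas the space of coefficients has dimension $ne+e$. So MPCC-LICQ holds at all feasible points for almost all affine perturbations.

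By Theorem 3.1(d), the pairs consisting of a perturbation and a feasible point that is not fully regular form a closed set. The exceptional perturbations therefore form a $\sigma$-compact, hence measurable, set. Part (a) and Fubini's theorem finish the proof. □

For compact $K\subset\mathbb R^n\times(0,\infty)$, let $\mathcal T(K)$ be the set of $D\in C^3$ for which all g.c. points of (1.2) in some neighborhood of $K$ are of Types 1–5.

**Lemma 4.1.** *Let $p<n$. The set $\mathcal T(K)$ is dense in the strong $C^3$ topology. Moreover, if $D\in\mathcal T(K)$, then $\mathcal T(K)$ contains all data sufficiently $C^3$-close to $D$ on a given compact neighborhood of the projection of $K$ to $\mathbb R^n$. In particular, $\mathcal T(K)$ is open.*

**Proof:** Let $D\in\mathcal T(K)$, and let $E$ denote the functions of $(x,\tau)$ that define (1.2). Each point of $K$ lies in a small product of an open ball and an open interval in which all g.c. points are of Types 1–5. A product of diffeomorphisms maps this set onto $\mathbb R^n\times\mathbb R$.

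Let $\chi$ be a cutoff function supported in this set and equal to $1$ near the point. For $\tilde D$ close to $D$, Theorem 2.1(a) applies to $E+\chi(\tilde E-E)$. A finite covering of $K$ gives the stability assertion.

For density, fix $D$ and $(x_0,\tau_0)\in K$. We claim that there are a compact neighborhood $K_0$ of $(x_0,\tau_0)$ and an open neighborhood $\mathcal U$ of $D$ such that $\mathcal T(K_0)$ is dense in $\mathcal U$. This suffices, because finitely many $K_0$ cover $K$ and the sets $\mathcal T(K_0)$ are open.

The claim is clear if $x_0$ is infeasible for $\tau_0$. Otherwise, choose $i_l\in J_l$ with $r_{i_l}(x_0),s_{i_l}(x_0)>0$ for each $l$. Let $V$ be a closed ball around $x_0$ on which these functions are positive, and let $\mathcal U$ consist of all data for which they are positive on $V$. Put $K_0=V'\times[\tau_0/2,2\tau_0]$, where $V'$ is a smaller concentric closed ball.

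Given data in $\mathcal U$, apply Theorem 2.1(b) to (1.2) with the inequalities $r_{i_l}\ge0$ omitted. We obtain arbitrarily small perturbations $\hat f$, $\hat g$, $\hat s$, $\hat r_i$ ($i\notin\{i_1,\dots,i_p\}$) and $\hat\phi_l$ for which all g.c. points are of Types 1–5. These perturbations do not depend on $\tau$. On $V$ define

$$\hat r_{i_l}=\frac1{\hat s_{i_l}}\Big(\hat\phi_l-\sum_{i\in J_l\setminus\{i_l\}}\hat r_i\hat s_i\Big).$$

This function is $C^3$-close to $r_{i_l}$, hence positive, and $\hat\phi_l=\sum_{i\in J_l}\hat r_i\hat s_i$. So on $V$ the perturbed program is, up to inactive constraints, the scheme (1.2) of the data $\hat D$.

Finally, join $\hat D$ to the given data by a cutoff function supported in $V$ and equal to $1$ near $V'$. This yields arbitrarily close data in $\mathcal T(K_0)$. □

We can now state the main genericity result.

**Theorem 4.2.** *Let $p<n$, and let $\mathcal G$ be the set of $D\in C^3$ such that*

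- *(G1) every point of $\mathcal M$ is $\mathcal J$-regular;*
- *(G2) every g.c. point $(x,\tau)$ of $\mathcal P^{\mathcal J}_\tau$ with $\tau>0$ is of Types 1–5.*

*Then $\mathcal G$ is open and dense in the strong $C^3$ topology. For $D\in\mathcal G$ and compact $C\subset\mathbb R^n$, the following hold.*

*(a) Only finitely many g.c. points in $C\times(0,\infty)$ are not of Type 1.*

*(b) For small $\tau$, the g.c. points in $C$ lie on finitely many branches $x_S(\tau)$, as described in Theorem 3.1.*

*(c) A point of $\mathbb R^n$ is a limit of stationary points of $\mathcal P^{\mathcal J}_\tau$ as $\tau\downarrow0$ if and only if it is C-stationary for $\mathcal P$.*

**Proof:** *Density.* Let $C_k=\overline{B_k(0)}$, and let $\mathcal R_k$ be the set of data for which all points of $\mathcal M\cap C_k$ are $\mathcal J$-regular. This set is open by Corollary 3.1. It is dense by Theorem 4.1(b), after multiplying the perturbation by a cutoff function equal to $1$ near $C_k$. We have

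$$\mathcal G=\bigcap_{k\ge1}\Big(\mathcal R_k\cap\mathcal T\big(C_k\times[1/k,k]\big)\Big),$$

so $\mathcal G$ is dense by Lemma 4.1 and the Baire property.

*Openness.* Let $D\in\mathcal G$ and let $C$ be compact. Take $\tau_C$ from Corollary 3.1 and $\tau^*>\max\{\tau_C,\max_C\phi_1\}$. For data sufficiently $C^3$-close to $D$ near $C$:

- (G1) holds on $C$, and the g.c. points in $C\times(0,\tau_C]$ are of Type 1, by Corollary 3.1;
- the g.c. points in $C\times[\tau_C,\tau^*]$ are of Types 1–5, by Lemma 4.1;
- no point of $C$ is feasible for $\tau>\tau^*$.

Apply this to each cube of a tiling of $\mathbb R^n$ by unit cubes, measuring closeness on its closed $1$-neighborhood. These neighborhoods form a locally finite family. So the resulting conditions define a strong neighborhood of $D$ contained in $\mathcal G$.

*Assertions (a)–(c).* The g.c. points over $C$ that are not of Type 1 lie in the compact set $C\times[\tau_C,\tau^*]$. The g.c. set is closed. By Theorem 2.1(a), the points not of Type 1 therefore have no accumulation point there. This proves (a). Part (b) is Corollary 3.1.

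Every limit in (c) belongs to $\mathcal M$, and it is C-stationary by Proposition 3.1. Conversely, every C-stationary point has a stationary branch by Theorem 3.1(c). □

**Remark 4.1.** Fix $D\in C^3$ and let $p<n$. For $\mathcal P_\tau$ and $\mathcal Q_\tau$, [3, Theorems 4.2 and 4.4] state that almost all quadratic perturbations of $f$ and affine perturbations of $(g,r,s)$ give only Types 1–5 on $(0,1]$. By Theorem 4.1(b) and Fubini's theorem, almost all of them also satisfy (G1). The proof above then yields (a), with $(0,1]$ in place of $(0,\infty)$, together with (b) and (c), for almost all such perturbations.

The generic description also gives information at degenerate points. We combine (3.9) with the degree argument of Kojima [11].

**Theorem 4.3.** *Let $D\in C^2$, and let $\bar x$ be an isolated C-stationary point at which MPCC-MFCQ holds. Let $U$ be a sufficiently small open ball centered at $\bar x$.*

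*(a) For fully regular data $\tilde D$ sufficiently $C^2$-close to $D$ near $\overline U$, the integer*

$$\deg(\bar x):=\sum_{x\in U\text{ C-stationary for }\tilde D}(-1)^{CI(x)}$$

*depends neither on $\tilde D$ nor on $U$.*

*(b) Let $\mathcal J$ be any partition and let $\tau>0$ be small. If all stationary points of $\mathcal P^{\mathcal J}_\tau$ in $U$ are of Type 1, then the sum of $(-1)^{\operatorname{index}}$ over them equals $\deg(\bar x)$.*

*(c) If $\deg(\bar x)\ne0$, then for every partition and all small $\tau>0$ there is a stationary point $x(\tau)$ of $\mathcal P^{\mathcal J}_\tau$, with $x(\tau)\to\bar x$ as $\tau\downarrow0$.*

**Proof:** Let $U=B_\epsilon(\bar x)$. Take $\epsilon$ so small that MPCC-MFCQ holds on $\mathcal M\cap\overline{B_{2\epsilon}(\bar x)}$ and that $\bar x$ is the only C-stationary point in this set.

By Proposition 3.1 and compactness, there are a convex neighborhood $\mathcal U$ of $D$ in $C^2(\overline{B_{3\epsilon}(\bar x)})$ and $\tau_0>0$ with the following properties. For data in $\mathcal U$, for $0<\tau\le\tau_0$ and for each of the finitely many partitions:

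- MFCQ holds at all feasible points of the scheme in $\overline U$;
- the scheme has no stationary point in the shell $\epsilon/2\le\|x-\bar x\|\le2\epsilon$.

Write the inequalities of (1.2) as $G(x)\le0$. Put $\eta^+=\max\{\eta,0\}$ and $\eta^-=\min\{\eta,0\}$, componentwise. Kojima's map is

$$\mathcal K(x,\eta,\delta)=\Big(\nabla f+\sum_j\eta_j^+\nabla G_j+\sum_l\delta_l\nabla\phi_l,\quad\eta^--G,\quad(\tau-\phi_l)_{l=1}^p\Big).$$

Its zeros correspond to stationary points together with their multipliers.

Along any segment in $\mathcal U\times(0,\tau_0]$, the zeros with $x\in\overline U$ are bounded by MFCQ, and none has $x\in\partial U$. So the Brouwer degree of $\mathcal K$ over $\{x\in U\}$ is defined and has a constant value $d$ on $\mathcal U\times(0,\tau_0]$.

At a stationary point of Type 1, $\mathcal K$ is locally $C^1$. Let $H$ be the Hessian of the Lagrangian, and let $A$ have the active gradients as rows. The Jacobian determinant of $\mathcal K$ is

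$$\det\begin{pmatrix}H&A^T\\-A&0\end{pmatrix}=\det(AA^T)\,\det(H|_{\ker A}),$$

whose sign is $(-1)^{\operatorname{index}}$. So $d$ equals the signed count of stationary points in $U$ whenever all of them are of Type 1.

By Theorem 4.1(b), $\mathcal U$ contains fully regular data. Let $\tilde D$ be any such data. Each of its C-stationary points has a stationary branch, so those in $\overline U$ lie in $\overline{B_{\epsilon/2}(\bar x)}$. Corollary 3.1 and (3.9), applied for sufficiently small $\tau$, show that $d$ equals the sum in (a). Hence this sum does not depend on $\tilde D$, and $d$ does not depend on the partition.

By Proposition 3.1, the stationary points in $U$ of the unperturbed scheme tend to $\bar x$ as $\tau\downarrow0$. By excision, $d$ does not depend on $\epsilon$. This proves (a) and (b). If $d\neq0$, then $\mathcal K$ has a zero over $U$ for each $\tau\in(0,\tau_0]$, which gives (c). □

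## 5. EXAMPLES

All examples concern $\mathcal P_\tau$ and have no constraints $g$.

**Example 5.1 (splitting and properness).** Let $n=2m$, $r_i=x_i$, $s_i=x_{m+i}$ and $f=\sum_jx_j$. For each nonempty $S$, there is a stationary point with $x_i=x_{m+i}=\sqrt{\tau/|S|}$ for $i\in S$ and all other coordinates zero. Its index is $|S|-1$. Thus one minimizer of $\mathcal P$ splits into $m$ local minimizers and $2^m-1-m$ other stationary points. All the resulting sequences are proper.

For $f=-\sum_jx_j$, there is a single stationary branch, and it is not proper.

After any small $C^2$ perturbation, the system $r=s=0$ still has a solution near $0$. It is fully regular, with multipliers close to $1$ in the first case and close to $-1$ in the second. By Corollary 3.2, both behaviors persist. So neither "all convergent stationary sequences are proper" nor "none is proper" is a generic property.

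**Example 5.2 (equal ratios).** Let $n=m=2$, $r=(x_1,x_2)$, $s=(1,1)$ and $f=x_1+x_2$. The origin is nondegenerate and has nonzero multipliers, so it satisfies the hypotheses used in [12]. However, $\kappa_1=\kappa_2$, and the whole feasible segment of $\mathcal P_\tau$ is stationary.

In the remaining examples $n=2$, $m=1$, $r=x_2$ and $s=1$. Then $\mathcal P_\tau$ is the problem of minimizing $f(\cdot,\tau)$.

**Example 5.3 (accumulating singularities).** Let $f=x_1^3/3-\psi(x_2)x_1$, where $\psi(t)=e^{-1/t^2}\sin(1/t)$ and $\psi(0)=0$. The g.c. set is given by $x_1^2=\psi(\tau)$. Its points are of Type 1, except for points of Type 3 at $\tau=1/(k\pi)$, $k\ge1$.

So the scheme is JJT-regular on $(0,1]$. Yet near $\tau=0$ the g.c. set consists of infinitely many disjoint closed loops, and no path in it approaches $\tau=0$. Theorem 4.2 excludes this behavior.

**Example 5.4 (JJT-regularity on $(0,1]$ is not open).** Let $f=x_1^4+x_2x_1^2$. For $\tau>0$, the only g.c. point has $x_1=0$ and is of Type 1.

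Replace $r$ by $x_2+\epsilon\chi(x)$, where $\chi$ has compact support and equals $1$ near the origin. These data converge to the original ones in the strong topology as $\epsilon\downarrow0$. Near the origin, the reduced objective is $x_1^4+(\tau-\epsilon)x_1^2$.

At $(x,\tau)=(0,\epsilon)$, LICQ holds, no inequality is active, and the g.c. set has a pitchfork bifurcation. This point is of none of the five types.

**Example 5.5 (degree zero).** Let $f=x_1^3+x_1x_2$. The origin is an isolated C-stationary point satisfying MPCC-LICQ. Since $3x_1^2+\tau>0$, the program $\mathcal P_\tau$ has no stationary points. So the hypothesis $\deg(\bar x)\neq0$ in Theorem 4.3(c) cannot be dropped.

## 6. CONCLUSIONS

For generic $C^3$ data and $p<n$, the limit points of stationary points of (1.2) are exactly the C-stationary points of the MPCC. Each bounded region contains finitely many singularities, and the multipliers at a limit point determine the branches that end there.

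Summing the products has two effects. It requires the ratios within a block to be distinct, and it creates extra stationary branches when all pairs in a block of size at least two are biactive with positive multipliers. Properness depends only on the signs of the limiting multipliers in the generic case, and it is not a generic property.

Theorem 3.2 does not cover points with an entirely biactive block, and Theorem 4.3 does not decide whether a point of degree zero is reached. We have not treated the regularization schemes of [3], or genericity within structured classes such as reformulations of bilevel programs.

## A. PROOF OF PROPOSITION 3.1

We omit the index $k$. All functions belong to $D^k$ and are evaluated at $x^k$, while the index sets are those of $\bar x$. Suppose that, along a subsequence, there are nonzero Fritz John multipliers $(\lambda_0,\mu,\alpha,\beta,\delta)$, so that

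$$\lambda_0\nabla f+\sum_j\mu_j\nabla g_j-\sum_i(\alpha_i\nabla r_i+\beta_i\nabla s_i)+\sum_l\delta_l\nabla\phi_l=0,$$

with $\lambda_0,\mu,\alpha,\beta\ge0$ and $\mu_jg_j=\alpha_ir_i=\beta_is_i=0$. For large $k$, $\mu_j=0$ outside $I_g$.

Let $i\in J_l$. If $i\in I_r$, then $\beta_i=0$ and $\alpha_i\nabla r_i=(\alpha_i/s_i)\nabla(r_is_i)$. In this case put $\kappa_i=\alpha_i/s_i-\delta_l$. If $i\in I_s$, put $\kappa_i=\beta_i/r_i-\delta_l$. If $i\in I_{rs}$, put $\rho_i=\alpha_i-\delta_ls_i$ and $\sigma_i=\beta_i-\delta_lr_i$. Then

$$\lambda_0\nabla f+\sum_{j\in I_g}\mu_j\nabla g_j-\sum_{i\in I_1}\kappa_i\nabla(r_is_i)-\sum_{i\in I_{rs}}(\rho_i\nabla r_i+\sigma_i\nabla s_i)=0.\tag{A1}$$

For $i\in I_{rs}$ we have $\rho_i\sigma_i\ge0$. Indeed, this product equals $\delta_l^2r_is_i$ if $r_i$ and $s_i$ are both positive, zero if exactly one is positive, and $\alpha_i\beta_i$ if both vanish.

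The vector $\zeta=(\lambda_0,\mu,\kappa,\rho,\sigma)$ is nonzero. To see this, note that each block contains an index with $r_i,s_i>0$, and $\alpha_i=\beta_i=0$ for that index. So $\zeta=0$ would imply $\delta=0$, and then $\alpha=\beta=0$, a contradiction.

Divide (A1) by $\|\zeta\|$ and pass to the limit along a subsequence. The gradient $\nabla(r_is_i)$ tends to $s_i(\bar x)\nabla r_i(\bar x)$ for $i\in I_r$, and to $r_i(\bar x)\nabla s_i(\bar x)$ for $i\in I_s$. By MPCC-MFCQ, the limit of $\lambda_0/\|\zeta\|$ is positive.

In particular, $\lambda_0$ cannot vanish for infinitely many $k$. So MFCQ holds at $x^k$ for large $k$.

If the $x^k$ are stationary, take $\lambda_0=1$. Then $\zeta$ is bounded, and passing to the limit in (A1) shows that $\bar x$ is C-stationary.

If moreover $\delta_l\le M$ for all $l$ along a subsequence, then $\rho_i\ge-Ms_i\to0$ and $\sigma_i\ge-Mr_i\to0$ for $i\in I_{rs}$. Taking the limit within that subsequence shows that $\bar x$ is S-stationary. □
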